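\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CS}{\mathcal{C}}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Attainable Effort of Monte Carlo Tests with P-value Buckets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo test can report its result as one of a given set of intervals, called buckets, which has to contain the unknown p-value with probability at least $1-\epsilon$. Gandy, Hahn and Ding proved that, for $\epsilon<1/2$, a finite expected effort and a bounded effort are both possible exactly when the buckets overlap. We determine how much effort is needed. For every set of buckets, one inequality describes which functions of the p-value can be attained as the expected effort. For $\epsilon\le1/4$ the description is exact up to an absolute constant factor. Under a mild condition, the factor tends to one as $\epsilon\to0$, uniformly in the number of buckets and in the widths of their overlaps. We deduce an explicit lower bound on the effort. A single algorithm meets it, in the same sense, in its maximal runtime, at a chosen p-value, and on average under every p-value distribution in a broad class. This answers two questions of Gandy, Hahn and Ding. We also extend their existence theorem to all $\epsilon\in(0,1)$ and to buckets that are not intervals.
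\end{abstract}

\section{Introduction}
\label{sec:intro}
The p-value $p$ of a bootstrap or permutation test is usually accessible only through simulation. Often it is enough to know in which of several intervals it lies, for instance in order to assign significance stars. The probability that the simulation leads to a wrong interval is called the resampling risk. One would like to keep this risk below a given $\epsilon$ for every $p$ while drawing few samples.

For a single threshold, \cite{Gandy2009} bounds the risk uniformly, at the price of an infinite expected effort at the threshold. \cite{GHD} allow the intervals, which they call p-value buckets, to overlap. Their Theorem~1 states that, for $\epsilon<1/2$, three properties are equivalent: some algorithm with risk at most $\epsilon$ has finite expected effort for every $p$; the buckets overlap; some such algorithm has bounded effort. The theorem leaves the size of the optimal effort open. Its authors derive a lower bound and ask how that bound can be improved and which algorithm can meet it.

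Some answers are available in limiting regimes. For a fixed problem with finitely many answers and a fixed parameter, \cite{DegenneKoolen2019} find the optimal effort to first order as $\epsilon\to0$. \cite{GarivierKaufmann2021} obtain this limit for two overlapping Gaussian hypotheses, together with a non-asymptotic upper bound. For two hypotheses, \cite{Lai1988} constructs asymptotically Bayes tests with and without an indifference zone.

The pointwise limits cannot be attained uniformly over narrow overlaps, because adapting to an unknown distance from a threshold costs an iterated logarithm \citep{Farrell1964}. This cost has since been studied for best arm identification \citep{ChenLiQiao2017} and for instance-optimal estimation \citep{Narayanan2024}. Recently, \cite{Orabona2026} characterised the expected rejection times associated with the priors of betting tests.

The present article treats all sets of buckets, all $\epsilon<1/2$ and all $p$ together. Theorem~\ref{thm:main} characterises the attainable effort functions by an inequality of Kraft type. Theorem~\ref{thm:explicit} evaluates the optimal maximal, pointwise and average effort explicitly. It shows that the iterated logarithm is absent from all three, and that one algorithm is optimal in all three senses. The constants do not depend on the buckets, and under a mild condition they tend to one as $\epsilon\to0$. Theorem~1 of \cite{GHD} is the qualitative part of these two results. Theorem~\ref{thm:general} removes its restrictions to intervals and to $\epsilon<1/2$.

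Several of our tools are classical. Changing measure on separate windows of time goes back to \cite{Farrell1964}, and spending the error along a geometric grid to \cite{DarlingRobbins1967}. The rule of stopping once a confidence sequence fits into a bucket is that of \cite{GHD}. We combine it with a spending schedule that depends on the candidate value of $p$ and on the buckets around it.

Section~\ref{sec:attainable} contains the setting (Section~\ref{sec:setting}), the characterisation (Section~\ref{sec:plans}) and the algorithm (Section~\ref{sec:construction}). Section~\ref{sec:effort} gives the explicit bounds, and Section~\ref{sec:general} deals with general buckets. A discussion follows in Section~\ref{sec:discussion}. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Attainable effort}
\label{sec:attainable}
\subsection{Setting}
\label{sec:setting}
Let $X_i$ indicate whether the $i$th simulated statistic is at least as extreme as the observed one. Under $\PP_p$ the $X_i$ are independent Bernoulli$(p)$ variables, and $\hat p_n$ denotes the mean of the first $n$. A \emph{set of p-value buckets} $\J$ is a family, finite or not, of intervals of positive length with union $[0,1]$. It is \emph{overlapping} if every $p\in(0,1)$ is interior to some bucket.

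An algorithm $A$ observes the $X_i$ up to a stopping time $\tau=\tau_A\ge1$ and returns a bucket $I\in\J$. It may use independent auxiliary randomness. We require
\begin{equation}
\PP_p(p\notin I)\le\epsilon\qquad\text{for all }p\in[0,1].
\label{eq:RR}
\end{equation}

We measure separation by the Kullback--Leibler divergence and the arcsine distance,
\[
K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad d(p,q)=|\theta(p)-\theta(q)|,
\]
where $\theta(p)=\arcsin\sqrt p$. For a bucket $J$ put
\[
K_J(p)=\inf_{q\notin J}K(p,q),\qquad r_J(p)=\min\Big\{1,\inf_{q\notin J}d(p,q)\Big\}.
\]
Here $q$ ranges over $[0,1]$, and we use $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Throughout, $\Lambda=\log(1/\epsilon)$. The notation $x\lesssim y$ means $x\le Cy$ with an absolute constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

We call $\J$ \emph{$\kappa$-regular} if $K_J\le\kappa r_J^2$ for all $J\in\J$. This condition is needed only to bring constants close to one. It holds for every finite $\J$ with $[0,1]\notin\J$ in which each bucket that has $0$ or $1$ as an endpoint contains that endpoint. Indeed, $K(p,\alpha)\le d(p,\alpha)^2/(\alpha(1-\alpha))$, so we may take $\kappa=3/\min\alpha(1-\alpha)$, the minimum being over the bucket boundaries $\alpha\in(0,1)$. This value involves neither the number of buckets nor their overlaps.

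\subsection{Feasible plans}
\label{sec:plans}
A \emph{plan} on a set $D\subseteq[0,1]$ assigns to every $p\in D$ a number $T(p)\ge1$ and a bucket $J(p)$ whose \emph{margin} $r(p)=r_{J(p)}(p)$ is positive. It expresses the intention to certify $J(p)$ after about $T(p)$ samples if the p-value is $p$. For $q\in[0,1]$ and $k=0,1,\dots$ let
\[
w_k(q)=\sup\big\{e^{-T(p)K(p,q)}:\ p\in D,\ q\notin J(p),\ 2^k\le T(p)<2^{k+1}\big\}.
\]
We call the plan \emph{feasible} if
\begin{equation}
\sum_{k=0}^\infty w_k(q)\le\epsilon\qquad\text{for all }q\in[0,1].
\label{eq:kraft}
\end{equation}
Our main result is that this deterministic condition is both necessary and sufficient.

\begin{theorem}
\label{thm:main}
Let $\J$ be any set of p-value buckets, $\epsilon\in(0,1/2)$ and $\eta\in(0,1-2\epsilon)$. The following holds with a constant $C_\eta\ge1$ that depends only on $\eta$.
\begin{enumerate}
\item Suppose that $A$ satisfies \eqref{eq:RR}, and let $N(p)=\E_p(\tau_A)/(1-2\epsilon-\eta)$. Then there is a feasible plan on $D=\{p:N(p)<\infty\}$ with
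\[
r(p)^{-2}\le C_\eta N(p)\qquad\text{and}\qquad T(p)\le N(p)+C_\eta r(p)^{-2}.
\]
\item For every feasible plan on a set $D$ there is a non-randomised algorithm which satisfies \eqref{eq:RR} and
\[
\E_p(\tau)\le M(p):=(1+\eta)T(p)+C_\eta r(p)^{-2}\qquad\text{for all }p\in D.
\]
If $D=[0,1]$, then also $\tau\le\sup_pM(p)$ on every sample path.
\end{enumerate}
\end{theorem}

For $\epsilon\le1/4$ we can take $\eta=1/4$. Up to an absolute factor, a function is then an attainable upper bound on $p\mapsto\E_p(\tau)$ if and only if it dominates $T+r^{-2}$, read as $\infty$ outside $D$, for some feasible plan.

Each single term in \eqref{eq:kraft} is at most $\epsilon$. Hence every feasible plan satisfies
\begin{equation}
T(p)\ge\Lambda/K_{J(p)}(p),\qquad\text{and}\qquad r(p)^{-2}\le\kappa T(p)/\Lambda\quad\text{if $\J$ is $\kappa$-regular}.
\label{eq:single}
\end{equation}
For $\kappa$-regular buckets the terms $C_\eta r^{-2}$ are thus of lower order as $\epsilon\to0$. The two parts of the theorem then agree up to a factor $1+o(1)$, uniformly in $\J$, $A$ and $p$.

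\subsection{Construction of the confidence sequence}
\label{sec:construction}
The algorithm in part~2 is explicit. Let $\lambda=(1+\eta)^{1/3}$ and $c=(\lambda-1)/(4\lambda)$. The data are inspected on the grid $n_1=1$, $n_{j+1}=\lceil\lambda n_j\rceil$. At a grid point $n$ we \emph{reject} the candidate $q$ if
\begin{equation}
e^{-nK(\hat p_n,q)}\le\epsilon_n(q):=c\sum_{k:\,2^k\le n}\frac{2^k}{n}\,w_k(q).
\label{eq:reject}
\end{equation}
Let $\CS_n$ be the convex hull of the candidates that are not rejected at $n$. As in the generic algorithm of \cite{GHD}, we stop at the first grid point at which $\CS_n$ lies in a bucket, and we return that bucket. If this never happens, the result is a bucket containing $\lim_n\hat p_n$.

\section{Computational effort for overlapping buckets}
\label{sec:effort}
\subsection{Matching lower and upper bounds}
For the usual optimality criteria, the optimisation over plans can be carried out. The answer is given by
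\[
V(p)=\inf_{J\in\J}\left\{\frac{\log(1/\epsilon)}{K_J(p)}+\frac1{r_J(p)^2}\right\}.
\]
We call a density $g$ on $(0,1)$ \emph{$L$-moderate} if $g(p)\le Lg(q)$ whenever $|\logit p-\logit q|\le1$. Beta densities are moderate, as are densities bounded away from $0$ and $\infty$. This includes the uniform null distribution and both alternatives in Section~4.3 of \cite{GHD}.

\begin{theorem}
\label{thm:explicit}
Let $\J$ be overlapping, $\epsilon\le1/4$, $p_0\in[0,1]$ and $L\ge1$.
\begin{enumerate}
\item Every algorithm satisfying \eqref{eq:RR} has $\E_p(\tau)\ge V(p)/\Gamma$ for all $p$.
\item There is one algorithm satisfying \eqref{eq:RR} for which
\begin{enumerate}
\item $\tau\le\Gamma\sup_pV(p)$ on every sample path,
\item $\E_{p_0}(\tau)\le\Gamma\,V(p_0)$,
\item $\int_0^1\E_p(\tau)g(p)\,dp\le\Gamma\int_0^1V(p)g(p)\,dp$ for every $L$-moderate density $g$.
\end{enumerate}
\item Given any algorithm $A_0$ satisfying \eqref{eq:RR}, the algorithm in part~2 can be chosen such that, in addition, $\E_p(\tau)\le\Gamma\,\E_p(\tau_{A_0})$ for all $p$.
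\end{enumerate}
The constant $\Gamma$ is absolute, except in 2(c), where it depends only on $L$. For $\kappa$-regular $\J$, all statements hold with $\Gamma=1+o(1)$ as $\epsilon\to0$, where the $o(1)$ depends only on $\epsilon$, $\kappa$ and $L$.
\end{theorem}

By 2(b), the lower bound in part~1 cannot be improved at any point by more than a factor $\Gamma^2$. Part~3 strengthens the passage from finite expected effort to bounded effort: any algorithm can be given an essentially optimal runtime cap, at a cost of at most a factor $\Gamma$ at each $p$.

Theorem~1 of \cite{GHD} is recovered as follows. If $\E_p(\tau)<\infty$ at some $p\in(0,1)$, then $r(p)>0$ in Theorem~\ref{thm:main}, so this very $p$ is interior to a bucket. Conversely, the \emph{local overlap}
\[
\rho(p)=\sup_{J\in\J}r_J(p)
\]
is $1$-Lipschitz with respect to $d$. For overlapping buckets it is positive on $[0,1]$, and so has a positive minimum. Since $K\ge d^2$, we have
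\begin{equation}
\rho^{-2}\le V\le(1+\Lambda)\rho^{-2}.
\label{eq:Vrho}
\end{equation}
Thus 2(a), applied at the level $\min(\epsilon,1/4)$, gives a bounded algorithm.

\subsection{Narrow overlaps}
In general no algorithm is within an absolute factor of $V$ at all $p$ simultaneously. The sum in \eqref{eq:kraft} therefore cannot be replaced by its largest term. The following example derives this effect, which is that of \cite{Farrell1964}, from Theorem~\ref{thm:main}.

\begin{example}
\label{ex:narrow}
Let $\J=\{[0,\frac12+\delta),(\frac12-\delta,1]\}$ with $\delta\le1/16$, and let $\epsilon\le1/4$. Suppose that an algorithm satisfies \eqref{eq:RR} and $\E_p(\tau)\le RV(p)$ for all $p$, where $R\ge1$. Take its plan with $\eta=1/4$, and let $q=\frac12-\delta$. For $p=\frac12+x$ with $\delta\le x\le1/4$ we have $q\notin J(p)$ and $K(p,q)\asymp x^2$. By \eqref{eq:single} and \eqref{eq:Vrho},
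\[
\Lambda\lesssim x^2T(p)\lesssim R\Lambda .
\]
As $x$ varies, $T(p)$ therefore visits $\gtrsim\log(1/\delta)/\log(2R)$ dyadic blocks, and each of them has $w_k(q)\ge e^{-CR\Lambda}$. Now \eqref{eq:kraft} forces $R\gtrsim\log\log(1/\delta)/\Lambda$. By Theorem~\ref{thm:explicit}, this loss need not affect the maximal runtime or the average effort.
\end{example}

\section{General buckets}
\label{sec:general}
In this section $\epsilon\in(0,1)$, and $\J$ is a finite family of arbitrary subsets of $[0,1]$. We assume only that a bucket containing $0$ or $1$ also contains a neighbourhood of that point in $[0,1]$, as an interval of positive length does.

We call $\J$ \emph{$\epsilon$-overlapping} if it has a subfamily $\J'$ with the following property. For each $p\in[0,1]$ there are strictly positive weights $(v_J)_{J\in\J'}$ with sum one such that
\[
\sum_{J\in\J':\,q\notin J}v_J\le\epsilon\qquad\text{for all $q$ in a neighbourhood of $p$.}
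\]

\begin{theorem}
\label{thm:general}
Statements 1--3 below are equivalent. If every bucket is a finite union of intervals, they are also equivalent to statement~4.
\begin{enumerate}
\setlength\itemsep{0em}
\item Some algorithm satisfying \eqref{eq:RR} has $\PP_p(\tau<\infty)=1$ for all $p$.
\item $\J$ is $\epsilon$-overlapping.
\item Some algorithm satisfying \eqref{eq:RR} has $\sup_p\E_p(\tau)<\infty$.
\item Some algorithm satisfying \eqref{eq:RR} has a deterministically bounded stopping time.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\J$ be a partition of $[0,1]$ into $m\ge2$ intervals of positive length. Then $\J'$ must be all of $\J$, and at each threshold both adjacent buckets need weight at least $1-\epsilon$. A finite effort is thus possible exactly for $\epsilon\ge1/2$ if $m=2$, and exactly for $\epsilon>1/2$ if $m\ge3$. The latter case includes the usual star rating.
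\end{example}

\begin{example}
Let $E_1,E_2,E_3$ be disjoint dense subsets of $[0.2,0.4]$. Take as buckets the complements of $E_1$, $E_2\cup\{0.7\}$ and $E_3\cup\{0.7\}$, and let $\epsilon=1/3$. The weights $(\frac13,\frac13,\frac13)$ on $[0.2,0.4]$ and $(\frac23,\frac16,\frac16)$ elsewhere show that statement~2 holds, although $0.3$ is interior to no bucket. A bounded algorithm has polynomial decision probabilities. By \eqref{eq:RR}, these would all equal $1/3$ on $[0.2,0.4]$, and hence everywhere, giving risk $2/3$ at $0.7$. So for general sets a finite expected effort implies neither ordinary overlap nor statement~4, even if $\epsilon<1/2$.
\end{example}

\section{Discussion}
\label{sec:discussion}
Inequality \eqref{eq:kraft} shows how different p-values compete for the resampling risk. P-values that are decided on the same time scale share one contribution to the risk at $q$, whereas contributions from different time scales add up. Under a moderate density, the average effort is governed by the places where the local overlap is smallest. The other time scales can be slowed down cheaply, which is why the loss in Example~\ref{ex:narrow} disappears on average.

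We have not optimised $C_\eta$, and we make no claim that the algorithm of Section~\ref{sec:construction} is faster than existing software for a particular set of buckets at a conventional $\epsilon$. Exact boundary crossing probabilities, as used by \cite{Gandy2009}, could replace the Chernoff bounds behind \eqref{eq:reject}. It would also be of interest to have a version of Theorem~\ref{thm:main} for the buckets of Section~\ref{sec:general}, or for joint decisions on many p-values.

\appendix
\section*{Appendix}
\section{Proofs}
\label{sec:proofs}
Let $b(q)=\min\{d(q,0),d(q,1)\}$. Since $2\sqrt{q(1-q)}=\sin2\theta(q)=\sin2b(q)$, we have $2b(q)/\pi\le\sqrt{q(1-q)}\le b(q)$. For $x>0$ let $\ell(x)=\log(e+|\log x|)$. Then $\ell\ge1$ and $\ell(xy)\le\ell(x)+\ell(y)$.

\begin{lemma}
\label{le:facts}
Let $p\ne q$, and write $K=K(p,q)$ and $d=d(p,q)$.
\begin{enumerate}[label=(\alph*)]
\setlength\itemsep{0em}
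\item $K\ge d^2$. If an event $E$ is determined by $X_1,\dots,X_n$ and the auxiliary randomness, then $|\PP_p(E)-\PP_q(E)|\le\sqrt n\,d$.
\item $\PP_p(nK(\hat p_n,p)\ge x)\le2e^{-x}$ for $x\in[0,\infty]$, and $\PP_p(d(\hat p_n,p)\ge y)\le2e^{-ny^2}$ for $y\ge0$.
\item If $d\le b(q)$, then $K\lesssim d^2$. If $d\ge b(q)/2>0$, then $K\gtrsim d^2\ell(b(q)/d)$.
\item For every $\lambda>1$ there is $\gamma\in(0,1/2]$, depending only on $\lambda$, such that $d(z,p)\le\gamma d$ implies $K/\lambda\le K(z,q)\le\lambda K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Hellinger affinity of the two Bernoulli laws is $\cos d$. Jensen's inequality gives $K\ge-2\log\cos d\ge d^2$. The total variation distance between the laws of $n$ observations is at most $(1-\cos^{2n}d)^{1/2}\le\sqrt n\,d$.

(b) The first inequality is Chernoff's bound, applied to both tails. The second follows from it by (a).

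(c) Write $b=b(q)$. Taylor's formula for $\sin^2$ gives $|p-q|\le2bd+d^2$. If $d\le b$, then $K\le(p-q)^2/(q(1-q))\lesssim d^2$. For the second claim, note that
\begin{equation}
K=q\,\phi\Big(\frac pq\Big)+(1-q)\,\phi\Big(\frac{1-p}{1-q}\Big),\qquad\phi(x)=x\log x-x+1\ge0.
\label{eq:phi}
\end{equation}
By (a) we may assume $d>10b$, and by symmetry $q\le1/2$. Then $q\le b^2$ and $p=\sin^2(b+d)\ge(2d/\pi)^2$. Hence $K\ge p(\log(p/q)-1)\ge(2d/\pi)^2\log(d/b)$, which suffices.

(d) If $q\in\{0,1\}$, both divergences are infinite. Let $p,q\in(0,1)$. The derivative of $K$ with respect to $\theta(p)$ is $2\sqrt{p(1-p)}(\logit p-\logit q)$. Its square is four times the variance of the log-likelihood ratio of one observation under $\PP_p$. This variance is at most the second moment
\[
p\log^2\frac pq+(1-p)\log^2\frac{1-p}{1-q}.
\]
We show that the first term is $\lesssim K^2/d^2$; the second is symmetric. If $p\le9q$, the term is $\lesssim K\le K^2/d^2$ by \eqref{eq:phi}, because $x\log^2x\lesssim\phi(x)$ on $[0,9]$. If $p>9q$, then $K\ge\frac12p\log(p/q)$ and $d^2\le\theta(p)^2\lesssim p$, so the term is at most $4K^2/p\lesssim K^2/d^2$.

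Thus $|\partial\log K/\partial\theta(p)|\lesssim1/d$. Between $p$ and $z$ the distance to $q$ stays at least $d/2$, so $|\log K(z,q)-\log K|\lesssim\gamma$. By continuity this also holds if $p$ or $z$ is in $\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Fix $p\in D$.

\emph{Choice of the bucket.} Let $t=\lfloor\E_p(\tau)/(1-2\epsilon-\eta/2)\rfloor\ge1$. Markov's inequality gives $\PP_p(\tau\le t)\ge2\epsilon+\eta/2$. Define
\[
Q=\{q:\PP_p(\tau\le t,\ q\notin I)\le\epsilon+\eta/8\}.
\]
By \eqref{eq:RR}, $p\in Q$. Since $I$ is an interval, any $q\le q'$ in $Q$ satisfy
\[
\PP_p\big(\tau\le t,\ [q,q']\subseteq I\big)\ge2\epsilon+\eta/2-2(\epsilon+\eta/8)=\eta/4.
\]
Take an increasing sequence of such intervals whose union contains $Q$. The corresponding events decrease, so their intersection has positive probability. Hence some bucket contains $Q$, and we call it $J(p)$.

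For $q\notin J(p)$, the event $\{\tau\le t,\ q\notin I\}$ has probability greater than $\epsilon+\eta/8$ under $\PP_p$ and at most $\epsilon$ under $\PP_q$. Lemma~\ref{le:facts}(a) gives $\sqrt t\,d(p,q)\ge\eta/8$. So the margin $r=r(p)$ satisfies $r^{-2}\le64t/\eta^2\le64N(p)/\eta^2$.

\emph{Choice of the sample size.} Take $\gamma$ from Lemma~\ref{le:facts}(d) for the factor $1+\eta/4$. Choose $a\ge1$, depending only on $\eta$, such that
\begin{equation}
\frac{32}\eta\Big(\frac{16}\eta\Big)^2s\,e^{-\eta s/8}\le\frac14\qquad\text{for all }s\ge a.
\label{eq:a}
\end{equation}
Put
\[
n=t+\big\lceil(\gamma r)^{-2}\log(64/\eta)\big\rceil,\qquad T=T(p)=(1+\eta/2)n+ar^{-2}.
\]
As $(1+\eta/2)(1-2\epsilon-\eta)\le1-2\epsilon-\eta/2$, we have $T\le N(p)+C_\eta r^{-2}$.

\emph{Feasibility.} Let $q\notin J(p)$ with $K=K(p,q)<\infty$. Write $d=d(p,q)\ge r$ and $s=Td^2\ge a$, and let $m=\lfloor(\eta/16)^2d^{-2}\rfloor$. By Lemma~\ref{le:facts}(a) and \eqref{eq:RR}, $\PP_p(\tau\le m,\ q\notin I)\le\epsilon+\eta/16$. Since $q\notin Q$, the event
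\[
E=\{m<\tau\le t,\ q\notin I\}
\]
has $\PP_p(E)\ge\eta/16$. By Lemma~\ref{le:facts}(b), $d(\hat p_n,p)\le\gamma r$ outside an event of $\PP_p$-probability at most $\eta/32$. When this inequality holds, the likelihood ratio of $q$ to $p$ at time $n$ is
\[
e^{nK(\hat p_n,p)-nK(\hat p_n,q)}\ge e^{-(1+\eta/4)nK}.
\]
As $E$ is determined by time $n$, we obtain $\PP_q(E)\ge(\eta/32)e^{-(1+\eta/4)nK}$. Moreover, $T-(1+\eta/4)n\ge\eta T/8$ and $K\ge d^2$. Therefore
\[
e^{-TK}\le\frac{32}\eta\,e^{-\eta s/8}\,\PP_q(E).
\]
On $E$ we have $(\eta/16)^2/s\le\tau/T\le1$. With \eqref{eq:a} this yields
\[
e^{-TK}\le\tfrac14\,\E_q\big[\tau/T;\ \tau\le T,\ q\notin I\big].
\]
The same inequality is trivial if $K=\infty$. Taking the supremum over $p$ gives
\[
w_k(q)\le\tfrac14\,\E_q\big[2^{-k}\tau;\ \tau<2^{k+1},\ q\notin I\big].
\]
The numbers $2^{-k}\tau$ that are less than $2$ sum to at most $4$. Hence $\sum_kw_k(q)\le\PP_q(q\notin I)\le\epsilon$.
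\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
We analyse the algorithm of Section~\ref{sec:construction}. For later use, we assume only the following weakening of \eqref{eq:kraft}:
\begin{equation}
\sup_kw_k(q)\le\epsilon\quad\text{and}\quad\sum_kw_k(q)\le2\epsilon\qquad\text{for all }q.
\label{eq:weak}
\end{equation}

\emph{Risk.} Since $n_{j+1}\ge\lambda n_j$, the sum of $2^k/n$ over the grid points $n\ge2^k$ is at most $\lambda/(\lambda-1)$. Hence $\sum_j\epsilon_{n_j}(q)\le\frac14\sum_kw_k(q)\le\epsilon/2$. By Lemma~\ref{le:facts}(b), the $\PP_q$-probability that $q$ is ever rejected is at most $\epsilon$. Together with the strong law of large numbers for the case $\tau=\infty$, this proves \eqref{eq:RR}.

\emph{Effort.} Take $\gamma$ from Lemma~\ref{le:facts}(d) for the factor $\lambda$. Choose $a\ge1$, depending only on $\eta$, such that $(\lambda^{-1}-\lambda^{-2})x\ge\log(4x/c)$ for all $x\ge a$. For $p\in D$ let $\nu(p)=\lambda^2T(p)+ar(p)^{-2}$. We claim that, on every sample path and at every grid point $n$,
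\begin{equation}
n\ge\nu(p)\ \text{ and }\ d(\hat p_n,p)\le\gamma r(p)\qquad\text{imply}\qquad\tau\le n.
\label{eq:stop}
\end{equation}
As $J(p)$ is an interval, it is enough to show that each $q\notin J(p)$ is rejected at $n$. Write $T=T(p)$, $r=r(p)$ and $K=K(p,q)$. We have $K(\hat p_n,q)\ge K/\lambda$, which settles the case $K=\infty$. Otherwise, let $2^k\le T<2^{k+1}$. By \eqref{eq:weak}, $TK\ge\Lambda>1/2$. Using also $T\le n/\lambda^2$, we get
\[
\epsilon_n(q)\ge\frac{cT}{2n}\,e^{-TK}\ge\frac c{4nK}\,e^{-nK/\lambda^2}\ge e^{-nK/\lambda}\ge e^{-nK(\hat p_n,q)}.
\]
The third inequality holds because $nK\ge nr^2\ge a$. This proves \eqref{eq:stop}.

The first grid point $n'\ge\nu(p)$ is at most $\lambda\nu(p)+1$. By \eqref{eq:stop}, Lemma~\ref{le:facts}(b) and $n_{j+1}\le2n_j$,
\[
\E_p(\tau)\le n'+\sum_{j:\,n_j\ge n'}2(n_{j+1}-n_j)e^{-n_j\gamma^2r^2}
\le n'+\sum_{i\ge1}2e^{-i\gamma^2r^2/2}\le\lambda\nu(p)+1+\frac4{\gamma^2r^2}.
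\]
Since $\lambda^3=1+\eta$, this is at most $M(p)$ for a suitable $C_\eta$.

Finally, let $D=[0,1]$ and $\sup M<\infty$, and let $n$ be the first grid point not below $\sup\nu$. Applying \eqref{eq:stop} with $p=\hat p_n$ gives $\tau\le n\le\lambda\sup\nu+1\le\sup M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\eta\in(0,1/4]$. For the statements with a fixed $\Gamma$ we take $\eta=1/4$. For those with $\Gamma=1+o(1)$ we first let $\epsilon\to0$ and then $\eta\to0$.

\emph{Part 1.} Let $A_0$ satisfy \eqref{eq:RR}. Consider the plan given by part~1 of Theorem~\ref{thm:main}, and let $M_0$ be the function $M$ of this plan. By \eqref{eq:single}, $V\le T+r^{-2}\le M_0$ on $D$. Also, $M_0$ is at most $N$ times a constant depending only on $\eta$. If $\J$ is $\kappa$-regular and $\Lambda>C_\eta\kappa$, then \eqref{eq:single} gives
\[
M_0\le\frac{1+\eta+C_\eta\kappa/\Lambda}{1-C_\eta\kappa/\Lambda}\,N.
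\]
In both cases we obtain, with $\Gamma$ as claimed,
\begin{equation}
V(p)\le M_0(p)\le\Gamma\,\E_p(\tau_{A_0})\qquad\text{whenever }\E_p(\tau_{A_0})<\infty.
\label{eq:M0}
\end{equation}

\emph{Part 2.} For each $p\in[0,1]$ choose $J(p)$ such that, with $T_0(p)=\Lambda/K_{J(p)}(p)$,
\[
T_0(p)+r(p)^{-2}\le(1+\eta)V(p).
\]
Define the penalty
\[
H(p)=\sup_{q}\ \frac1{d(p,q)^2}\min\left\{\ell\Big(\frac{\rho(q)}{d(p,q)}\Big),\ \ell\Big(\frac{\rho(p_0)}{d(p,q)}\Big)\right\},
\]
where the supremum is over all $q\notin J(p)$ with $d(p,q)<b(q)/2$.

\emph{Step 1: bounds on the penalty.} Let $q$ be as in the supremum, and write $d=d(p,q)$. By Lemma~\ref{le:facts}(c) and \eqref{eq:Vrho}, $\Lambda/d^2\lesssim T_0(p)\lesssim\Lambda\rho(p)^{-2}$. Hence $\rho(p)\lesssim d$, and so $\rho(q)\le\rho(p)+d\lesssim d$. Since $\ell(x)\lesssim x^{-1/2}$ for $x\lesssim1$, we have
\begin{equation}
d^{-2}\ell(\rho(q)/d)\lesssim\rho(q)^{-1/2}d^{-3/2}\lesssim\rho(q)^{-2}.
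\label{eq:term}
\end{equation}
For $p=p_0$ the same holds with $\rho(p_0)$ in place of $\rho(q)$. Therefore
\begin{equation}
\sup H\lesssim\sup\rho^{-2}<\infty,\qquad H(p_0)\lesssim\rho(p_0)^{-2}.
\label{eq:H1}
\end{equation}

To bound the average of $H$, we dominate the supremum by an integral, as is usual for maximal functions. Let $\tilde g(p)=g(p)\sin2\theta(p)$, so that $g(p)\,dp=\tilde g(p)\,d\theta(p)$. Any $x$ with $d(x,q)\le b(q)/2$ has $b(x)\asymp b(q)$. It also has $|\logit x-\logit q|\le\pi$, because the derivative of the logit with respect to $\theta$ is at most $\pi/b$. The values of $\tilde g$ at such points thus agree up to a factor depending only on $L$.

Fix an absolute $c_1\in(0,1/2]$ so small that $c_1\rho(q)\le d/2$. The points $x$ with $d(x,q)\le c_1\rho(q)$ form an interval of $\theta$-length $2c_1\rho(q)$. On this interval,
\[
\rho(x)\asymp\rho(q),\qquad\rho(x)+d(p,x)\asymp d,\qquad\tilde g(p)\le C_L\tilde g(x).
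\]
Here and below, $C_L$ denotes constants depending only on $L$. The first inequality in \eqref{eq:term} now gives
\[
H(p)\tilde g(p)\le C_L\int\rho(x)^{-3/2}\big(\rho(x)+d(p,x)\big)^{-3/2}\,\tilde g(x)\,d\theta(x).
\]
We integrate over $\theta(p)$ and use $\int_{\mathbb R}(\rho+|u|)^{-3/2}du=4\rho^{-1/2}$. This yields
\begin{equation}
\int H(p)g(p)\,dp\le C_L\int\rho(p)^{-2}g(p)\,dp,
\label{eq:H2}
\end{equation}
where the left side may be read as an upper integral.

\emph{Step 2: a feasible plan.} We show that the plan with buckets $J(p)$ and
\[
T(p)=(1+\eta)T_0(p)+a\big(r(p)^{-2}+H(p)\big)
\]
is feasible if $a\ge1$ is large enough in terms of $\eta$. Let $q\notin J(p)$ with $K=K(p,q)<\infty$, so that $b(q)>0$. Write $d=d(p,q)$, $T=T(p)$ and $y=TK$, and let $2^k\le T<2^{k+1}$. We have $y\ge Td^2\ge a$. Since $T_0(p)K\ge\Lambda$ and $T-T_0(p)\ge\eta T/2$,
\begin{equation}
e^{-TK}\le\epsilon\,e^{-\eta y/2}.
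\label{eq:surplus}
\end{equation}

There is an element $u$ of the set $U(q)=\{b(q),\rho(q),\rho(p_0)\}$ with $\ell(u/d)\lesssim y/a$. If $d<b(q)/2$, this follows from $y\ge aH(p)d^2$. If $d\ge b(q)/2$, it follows from $y\ge aK/d^2$ and Lemma~\ref{le:facts}(c). Furthermore, $\ell(Td^2)\lesssim(Td^2)^{1/2}\le y/\sqrt a$. Hence
\[
\ell(2^ku^2)\le\ell(2^k/T)+\ell(Td^2)+2\ell(u/d)\lesssim y/\sqrt a.
\]
For large $a$ we conclude that $\eta y/2\ge\eta a/4+2\ell(2^ku^2)$. The set $U(q)$ does not depend on $p$, so \eqref{eq:surplus} gives
\[
w_k(q)\le\epsilon\,e^{-\eta a/4}\sum_{u\in U(q)}\big(e+|\log(2^ku^2)|\big)^{-2}
\]
for $q\in(0,1)$, while $w_k(0)=w_k(1)=0$. For each $u>0$, the sum over $k$ of $(e+|\log(2^ku^2)|)^{-2}$ is bounded by an absolute constant. Thus \eqref{eq:kraft} holds for large $a$.

\emph{Step 3: conclusion.} The function $M$ of this plan satisfies
\[
M\le(1+\eta)^3V+C'_\eta(r^{-2}+H),
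\]
where $C'_\eta$ depends only on $\eta$. We always have $\rho^{-2}\le r^{-2}\le2V$. For $\kappa$-regular $\J$ we also have $r^{-2}\le\kappa T_0/\Lambda\le2\kappa V/\Lambda$. Statements (a)--(c), in both versions, now follow from \eqref{eq:H1}, \eqref{eq:H2} and part~2 of Theorem~\ref{thm:main}.

\emph{Part 3.} Merge the plan of Step~2 with the plan of $A_0$, using the latter at those $p$ where it is defined and $M_0(p)<M(p)$. Each $w_k(q)$ of the merged plan is at most the larger of the two original values, so \eqref{eq:weak} holds. The conclusions of part~2 of Theorem~\ref{thm:main} therefore hold with $\min(M,M_0)$, where $M_0=\infty$ outside its domain. This preserves (a)--(c), and \eqref{eq:M0} gives the additional bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Clearly, each of (3.) and (4.) implies (1.).

$(1.)\Rightarrow(2.)$: The function $f_J(p)=\PP_p(I=J)$ is a series in the monomials $p^s(1-p)^{n-s}$ with nonnegative coefficients. It is therefore lower semicontinuous, and either identically zero or positive on $(0,1)$. As the finitely many $f_J$ sum to one, they are all continuous \citep[cf.][]{KeaneOBrien1994}. Let $\J'=\{J:f_J\not\equiv0\}$ and $S(q)=\{J\in\J':q\notin J\}$.

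Fix $p\in(0,1)$. Since $S$ takes finitely many values, $p$ has a neighbourhood on which $S$ takes only values that occur in every neighbourhood of $p$. For each such value $S$, continuity and \eqref{eq:RR} give $\sum_{J\in S}f_J(p)\le\epsilon$. So the weights $v_J=f_J(p)$ are as required. If $p\in\{0,1\}$, then some $J\in\J'$ contains $p$, because $\epsilon<1$. This bucket contains a neighbourhood of $p$, and any positive weights with $v_J\ge1-\epsilon$ will do.

For the remaining implications we may assume $|\J'|\ge2$, as otherwise $[0,1]$ is a bucket.

$(2.)\Rightarrow(3.)$: Cover $[0,1]$ by finitely many of the neighbourhoods in (2.), and combine their weight vectors by a smooth partition of unity. This gives $C^\infty$ functions $f_J:[0,1]\to(0,1)$, $J\in\J'$, with sum one and $\sum_{J\in S(p)}f_J(p)\le\epsilon$ for all $p$.

We use Theorem~8 of \cite{HNP2011}. It states that if $f:[0,1]\to(0,1)$ is in the H\"older class $C^\beta$ with $\beta>0$ not an integer, then a Bernoulli$(f(p))$ variable can be generated from the $X_i$ and fair coins in such a way that the probability of needing more than $n$ samples is $O(\max\{\sqrt{p(1-p)/n},1/n\}^\beta)$, uniformly in $p$. With $\beta=5/2$, the expected number of samples is bounded in $p$.

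Now choose $J\in\J'$ uniformly, generate a Bernoulli$(f_J(p))$ variable, and return $J$ if it equals one. Otherwise repeat with fresh samples. The expected number of rounds is $|\J'|$, and $J$ is returned with probability $f_J(p)$. Wald's identity gives (3.).

$(2.)\Rightarrow(4.)$ for finite unions of intervals: Choose $0=\alpha_0<\dots<\alpha_m=1$ such that $S(p)$ has a constant value $S_i$ on each cell $(\alpha_{i-1},\alpha_i)$. Let $R_i(v)=\sum_{J\in S_i}v_J$. By (2.), $S_i\ne\J'$. The positive probability vectors with $R_i(v)<\epsilon$ therefore form a nonempty convex set $O_i$.

We first define a vector $f(p)$ for $p$ near each $\alpha=\alpha_i$, starting from the weights $v$ that (2.) provides at $\alpha$. Call an adjacent cell \emph{tight} if its $R(v)$ equals $\epsilon$. There are three cases.
\begin{itemize}
\setlength\itemsep{0em}
\item If no adjacent cell is tight, let $f(p)=v$.
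\item Suppose that both are tight and $S_i\ne S_{i+1}$. As $v$ is positive, neither set contains the other. Add $p-\alpha$ to the weight of one bucket in $S_i\setminus S_{i+1}$, and subtract it from the weight of one bucket in $S_{i+1}\setminus S_i$.
\item Otherwise, the tight cells share one set $S$, which is neither empty nor $\J'$. Move weight $(p-\alpha)^2$ from a bucket in $S$ to a bucket outside $S$.
\end{itemize}
In each case $f(\alpha)=v$, and for $p\ne\alpha$ close to $\alpha$ the vector $f(p)$ lies in the set $O_j$ of the cell containing $p$. Within each cell, join the two local definitions to a fixed point of its $O_j$ by smooth convex combinations. We obtain a smooth positive probability vector $f$ on $[0,1]$ and a constant $c_2>0$ with
\[
R_j(f(p))\le\epsilon-c_2\min_i(p-\alpha_i)^2\qquad\text{on the $j$th cell.}
\]

By Weierstrass approximation followed by Hermite interpolation, there are polynomials $P_J$ with sum one that are arbitrarily close to $f_J$ in the $C^2$ norm and have the same values and first derivatives at all $\alpha_i$. If they are close enough, they are positive, and Taylor's formula gives $\sum_{J\in S(p)}P_J(p)\le\epsilon$ for all $p$.

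By Bernstein's theorem, a polynomial that is positive on $[0,1]$ has positive coefficients in the basis $\binom nsp^s(1-p)^{n-s}$, $0\le s\le n$, for all large $n$. Fix one such $n$ for all the $P_J$, and let $\beta_{J,s}$ be their coefficients. Then $\sum_J\beta_{J,s}=1$ for each $s$. Following \cite{GoyalSigman2012}, draw $n$ samples and, if their sum is $s$, return $J$ with probability $\beta_{J,s}$. This algorithm returns $J$ with probability $P_J(p)$, so it satisfies \eqref{eq:RR}.
\end{proof}

\end{document}
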